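# A short proof of the R-superlinear convergence theorem for the inverse Column-Updating method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopes and Martínez (*Optimization Methods and Software* 6 (1995), pp. 127-144) studied a family of rank-one secant methods for $n$ nonlinear equations that contains the inverse Column-Updating method. Suppose that the iterates converge linearly to a root where the Jacobian is nonsingular and Lipschitz, and that the iteration matrices and their inverses are bounded. Their main theorem says that the convergence is then $2n$-step superlinear, hence R-superlinear. Their proof combines a chain of perturbation estimates with Gay's finite termination theorem for linear systems. We give a short, self-contained proof. One passage to the limit replaces the estimates, and finite termination is obtained by restricting the iteration to a hyperplane. The argument needs only convergence in place of linear convergence, and only differentiability at the root in place of the Lipschitz condition. It also covers restarts of period at least $2n$.

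**Key words.** Nonlinear systems, rank-one secant methods, inverse Column-Updating method, finite termination, R-superlinear convergence.

## 1 Introduction

Consider a system of $n$ equations in $n$ unknowns,

$$F(x)=0. \tag{1.1}$$

A quasi-Newton method for (1.1) maintains a point $x_k$ and a matrix $H_k$, which stands in for the inverse Jacobian, and moves to

$$x_{k+1}=x_k-H_kF(x_k).$$

Write $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. Rank-one secant methods enforce the equation $H_{k+1}y_k=s_k$ through an update

$$H_{k+1}=H_k+\frac{(s_k-H_ky_k)u_k^T}{u_k^Ty_k}. \tag{1.2}$$

The vectors $u_k=H_k^Ts_k$ and $u_k=y_k$ give the two methods of Broyden [1965]. Taking a coordinate vector for $u_k$ gives the inverse Column-Updating method (ICUM) of Martínez and Zambaldi [1992].

The theory of least-change updates does not cover ICUM. Its rate of convergence was established by Lopes and Martínez [1995, Theorem 2.1], following related work of Martínez [1993]. They assume that $x_k$ converges linearly to a root $x_*$ at which the Jacobian is nonsingular and Lipschitz, that $H_k$ and $H_k^{-1}$ are bounded, and that $u_k$ stays uniformly away from being orthogonal to $y_k$. They conclude that

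$$\lim_{k\to\infty}\frac{\|x_{k+2n}-x_*\|}{\|x_k-x_*\|}=0. \tag{1.3}$$

Their argument has a nonlinear part and a linear part. We simplify both.

In the nonlinear part, they start an auxiliary run on the linearized system from $(x_k,H_k)$. They show that this run is well defined and stays close to the true one, by a joint induction on points and matrices that needs lower bounds for the denominators in (1.2). We keep the idea of reducing to the linear case, which Gay [1979] had already used for Broyden's method, but we construct no auxiliary run. We describe the method by three relations without denominators and apply to them the standard device of rescaling and extracting a limit.

The linear part is the theorem of Gay [1979] that these methods solve a nonsingular linear system within $2n$ steps. Lopes and Martínez quote it. O'Leary [1995] gave another proof, which confines the residuals to a nested family of subspaces of decreasing dimension, and this is the earlier argument closest to ours. We prove the case that is needed and construct only one subspace: after two steps the iteration lies in a hyperplane, where it satisfies the same hypotheses, so induction on $n$ applies. The ingredients are classical, namely that one update makes the error matrix singular and that later updates do not enlarge its range. Related reductions of dimension appear in Vavasis [2008], for a different secant method, and in Mannel [2021], who identifies Broyden's method with a lower-dimensional copy of itself when some equations are affine and the initial matrix is suitably chosen.

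Section 2 contains the complete proof of (1.3), which uses only elementary linear algebra and the Bolzano-Weierstrass theorem. Section 3 treats periodic restarts, and Section 4 discusses the scope of the argument.

## 2 The rank-one algorithm without restarts

Let $\Omega\subset\mathbb{R}^n$ be open, $F:\Omega\to\mathbb{R}^n$, $x_*\in\Omega$ and $F(x_*)=0$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. Throughout the paper, $F$ is differentiable at $x_*$ and $A=F'(x_*)$ is nonsingular. Thus,

$$F(x)=A(x-x_*)+o(\|x-x_*\|)\quad\text{as } x\to x_*. \tag{2.1}$$

**Algorithm 2.1.** Take $x_0\in\Omega$ and a nonsingular matrix $H_0$. For $k=0,1,2,\ldots$, as long as $F(x_k)\ne0$:

*Step 1.* Set

$$x_{k+1}=x_k-H_kF(x_k). \tag{2.2}$$

*Step 2.* Choose a nonsingular matrix $H_{k+1}$ such that

$$H_{k+1}[F(x_{k+1})-F(x_k)]=x_{k+1}-x_k,\qquad \operatorname{rank}(H_{k+1}-H_k)\le1. \tag{2.3}$$

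**Assumption A1.** The algorithm generates an infinite sequence $\{x_k\}\subset\Omega$, and:

(a) $x_k\to x_*$;

(b) for some $M>0$ and every $k$, we have $\|H_k\|\le M$ and $\|H_k^{-1}\|\le M$.

Every update of the form (1.2) satisfies (2.3), and all the assumptions above are among those of Lopes and Martínez [1995, Theorem 2.1]. So Theorem 2.1 below contains their theorem.

We begin with the linear case. If $F(x)=A(x-x_*)$, the errors $z_\ell=x_\ell-x_*$ and the matrices $E_\ell=I-H_\ell A$ satisfy the hypotheses of the next lemma. The lemma is therefore a form of Gay's theorem for unit steps.

**Lemma 2.1.** *Let $V$ be a real vector space of dimension $n\ge0$. Let $z_0,\ldots,z_{2n}\in V$, and let $E_0,\ldots,E_{2n-1}:V\to V$ be linear maps such that every $I-E_\ell$ is injective. Suppose that*

$$z_{\ell+1}=E_\ell z_\ell\qquad(0\le\ell\le2n-1), \tag{2.4}$$

$$E_{\ell+1}(z_{\ell+1}-z_\ell)=0,\qquad \operatorname{rank}(E_{\ell+1}-E_\ell)\le1\qquad(0\le\ell\le2n-2). \tag{2.5}$$

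*Then $z_{2n}=0$.*

**Proof.** We use induction on $n$. The case $n=0$ is trivial, so let $n\ge1$. By (2.4), we may assume that no $z_\ell$ is zero. For $0\le\ell\le2n-2$, put $d_\ell=z_{\ell+1}-z_\ell$. By (2.5), (2.4) and injectivity,

$$(E_\ell-E_{\ell+1})d_\ell=E_\ell d_\ell=(E_\ell-I)z_{\ell+1}\ne0. \tag{2.6}$$

Since $E_\ell-E_{\ell+1}$ has rank at most one, its range is spanned by $E_\ell d_\ell$. Hence $E_{\ell+1}V\subset E_\ell V$.

Moreover, $E_1$ is singular, because $E_1d_0=0$ and, by (2.6), $d_0\ne0$. So there is a subspace $W$ of dimension $n-1$ with

$$W\supset E_1V\supset\cdots\supset E_{2n-1}V.$$

It contains $z_2,\ldots,z_{2n}$ by (2.4), and $E_2,\ldots,E_{2n-1}$ map it into itself. Restriction preserves injectivity and does not increase rank. Therefore these vectors and the restricted maps satisfy the hypotheses of the lemma in dimension $n-1$, and $z_{2n}=0$. QED.

**Theorem 2.1.** *If Algorithm 2.1 satisfies Assumption A1, then*

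$$\lim_{k\to\infty}\frac{\|x_{k+2n}-x_*\|}{\|x_k-x_*\|}=0, \tag{2.7}$$

*and the convergence is R-superlinear, that is, $\|x_k-x_*\|^{1/k}\to0$.*

**Proof.** Put $\varepsilon_k=\|x_k-x_*\|$, which is positive since $F(x_k)\ne0$. By (2.1) and A1(a), the quotients $\|F(x_k)\|/\varepsilon_k$ are bounded. So, by (2.2) and A1(b), there is $C\ge1$ such that

$$\varepsilon_{k+1}\le C\varepsilon_k\quad\text{for all } k. \tag{2.8}$$

Let $c$ be a limit point of the bounded sequence $\{\varepsilon_{k+2n}/\varepsilon_k\}$. We must show that $c=0$. By (2.8), A1(b) and the Bolzano-Weierstrass theorem, there is an infinite set of indices $K$ along which $\varepsilon_{k+2n}/\varepsilon_k\to c$ and the limits

$$z_\ell=\lim_{k\in K}\frac{x_{k+\ell}-x_*}{\varepsilon_k},\qquad G_\ell=\lim_{k\in K}H_{k+\ell}\qquad(0\le\ell\le2n)$$

exist. Each $G_\ell$ is nonsingular, since A1(b) gives $\|G_\ell v\|\ge\|v\|/M$ for all $v$. By (2.1) and (2.8),

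$$\lim_{k\in K}\frac{F(x_{k+\ell})}{\varepsilon_k}=Az_\ell.$$

Write the equations in (2.2) and (2.3) at the index $k+\ell$, divide by $\varepsilon_k$, and take limits along $K$. This gives

$$z_{\ell+1}=z_\ell-G_\ell Az_\ell\qquad(0\le\ell\le2n-1),$$

$$G_{\ell+1}A(z_{\ell+1}-z_\ell)=z_{\ell+1}-z_\ell\qquad(0\le\ell\le2n-2).$$

Also, $\operatorname{rank}(G_{\ell+1}-G_\ell)\le1$ for $0\le\ell\le2n-2$, because the vanishing of all $2\times2$ minors is preserved under limits. Thus Lemma 2.1 applies with $E_\ell=I-G_\ell A$, and $c=\|z_{2n}\|=0$. This proves (2.7).

Finally, let $\eta\in(0,1)$. By (2.7), $\varepsilon_{k+2n}\le\eta^{2n}\varepsilon_k$ for all large $k$, so $\varepsilon_k=O(\eta^k)$. Since $\eta$ is arbitrary, $\varepsilon_k^{1/k}\to0$. QED.

## 3 The algorithm with periodic restarts

The same argument yields Theorem 3.2 of Lopes and Martínez [1995], in which the matrix is reset at regular intervals.

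**Algorithm 3.1.** Fix a positive integer $m$. Proceed as in Algorithm 2.1, except that when $m$ divides $k+1$, Step 2 may choose any nonsingular matrix as $H_{k+1}$.

**Theorem 3.1.** *If $m\ge2n$ and Algorithm 3.1 satisfies Assumption A1, then*

$$\lim_{j\to\infty}\frac{\|x_{jm+2n}-x_*\|}{\|x_{jm}-x_*\|}=0, \tag{3.1}$$

*and the convergence is R-superlinear.*

**Proof.** Inequality (2.8) does not depend on Step 2, so it remains valid. The rest of the proof of (2.7) uses (2.3) only for the updates that produce $H_{k+1},\ldots,H_{k+2n-1}$. If $m$ divides $k$, none of these is a restart. That proof, with $k$ restricted to multiples of $m$, therefore gives (3.1).

By (2.8) and (3.1),

$$\varepsilon_{(j+1)m}\le C^{m-2n}\varepsilon_{jm+2n}=o(\varepsilon_{jm}).$$

Hence $\varepsilon_{jm}=O(\eta^{jm})$ for every $\eta\in(0,1)$. Since $\varepsilon_{jm+i}\le C^m\varepsilon_{jm}$ for $0\le i<m$, we obtain $\varepsilon_k=O(\eta^k)$ for every such $\eta$. So $\varepsilon_k^{1/k}\to0$. QED.

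## 4 Final remarks

Lemma 2.1 and one passage to the limit replace both the estimates (2.18)-(2.35) of Lopes and Martínez [1995] and their appeal to Gay's theorem. Three of their hypotheses were never used:

(a) the linear decrease $\|x_{k+1}-x_*\|\le r\|x_k-x_*\|$, with $r<1$;

(b) the continuous differentiability of $F$, with a Lipschitz condition on the Jacobian at $x_*$;

(c) the angle condition $|u_k^Ty_k|\ge\alpha\|u_k\|\,\|y_k\|$, with $\alpha>0$.

In the original proof, (a) and (c) bound the denominators from below, and (b) controls the distance between the true and the auxiliary runs. The relations (2.2)-(2.3) pass to the limit without any such bounds.

Like the theorems they reprove, Theorems 2.1 and 3.1 assume convergence and bounded matrices. Conditions on the initial and restart data that guarantee these properties are given in Theorems 3.1 and 4.1 of Lopes and Martínez [1995], for the restarted method and for ICUM with $n=2$, respectively. We have not revisited those results. The compactness argument also gives no explicit rate in (2.7), so it does not recover the $2n$-step quadratic convergence that Gay [1979] proved for Broyden's "good" method.
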